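# Conflicting Conjunctions of Convex Relative-State Tasks in Signal Temporal Logic: A Classification and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a conjunction of Signal Temporal Logic (STL) always and eventually tasks, each confining the relative state of two agents in $\mathbb R^n$ to a compact convex set, cannot be satisfied by any continuous signal. Marchesini, Liu, Lindemann and Dimarogonas listed five types of such conflicts and conjectured that there are no others. We disprove the conjecture, determine all graphs that carry an irreducible conflict among simultaneous tasks, and compute exactly how much any finite list of types must miss. Let the truth sets be scaled translates of shapes from an arbitrary family $\mathcal K$ of convex bodies. We attach a projection constant $\Lambda(\mathcal K)$ to the family and prove that it is a sharp threshold. If a conjunction remains unsatisfiable after its truth sets are enlarged by the factor $\Lambda(\mathcal K)$, then cycles of the task graph explain the original conflict. For every smaller factor $\lambda\ge1$, there are arbitrarily large conjunctions that remain unsatisfiable after enlargement, while every refutation of the original must treat a constant fraction of the agents at once. Hence no finite list of types has a better worst-case guarantee than cycles alone. For polytopes, the threshold equals one exactly when all shapes are boxes in a common frame. It is $4/3$ for a regular hexagon and $4/\pi$ for a disc.

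## I. Introduction

Signal Temporal Logic [3] is widely used to specify time-varying formations of multi-agent systems. Several methods split a global specification into local ones [4], [5], and those of [1], [2] do so subject to range-limited communication. Such a decomposition is only useful if the resulting tasks are compatible. When they are not, a designer needs to know which tasks are responsible, for instance in order to relax them [6].

Marchesini, Liu, Lindemann and Dimarogonas [1] considered tasks that confine relative states to polytopes and identified five types of *conflicting conjunctions*. Three concern tasks on one pair of agents. The other two concern a cycle of tasks whose relative states cannot sum to zero. They conjectured that this list is exhaustive [1, Sec. IV]. Behind the conjecture lies a more general question: can the compatibility of a large set of tasks be certified by excluding finitely many patterns, perhaps at the price of a safety margin? We answer this question for every family of predicate shapes. As in the definition of conflict in [1], satisfiability refers to continuous signals, without input bounds.

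Several special cases are classical. For scalar states, negative cycles are the only obstruction to a system of difference constraints [7]. Pairwise intersecting translates of a convex body always share a point only if the body is a parallelotope [8]. For one symmetric shape, our constant is the projection constant of a normed space [9], whose link with Lipschitz extension and selection is well known [10]–[13]. Lemmas 2 and 3 below adapt that link to families of shapes. Fefferman and Shvartsman [14] proved a finiteness principle, up to a dimensional constant, for convex constraints on individual states coupled through a single norm. Our lower bound is a geometric counterpart of results on local consistency [15] and on linear programming hierarchies [16] for finite constraint satisfaction problems. Its main step shows that a system passing the cycle test with some slack can be replicated so that it passes every local test, while remaining equally infeasible.

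The contributions are the following.

i) We disprove the conjecture of [1] (Example 1). We reduce all conflicts to conflicts among simultaneous tasks (Lemma 1) and characterize the graphs of the irreducible ones in every dimension (Theorem 1).

ii) For every family $\mathcal K$ of convex shapes, we prove that cycles detect all conflicts that survive enlargement by $\Lambda(\mathcal K)$. For any smaller factor, no finite list of types does so, nor does any argument that treats $o(N)$ of the $N$ agents at a time (Theorem 2).

iii) For finitely many polytopic shapes, we express $\Lambda(\mathcal K)$ as a linear program and attain it by shortest-path computations over the task graph (Proposition 3).

iv) We show that polytopic shapes admit an exact finite list precisely when they are boxes in a common frame. Symmetric shapes admit a list that is complete up to some factor precisely when they are such boxes up to a uniform factor (Proposition 4).

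Sections II and III give the background and the problem. Section IV contains the classification, and Sections V and VI prove the threshold. Section VII evaluates it, and Section VIII concludes.

## II. Notation and Preliminaries

The unit sphere of $\mathbb R^n$ is $\mathbb S$, and $\oplus$ is the Minkowski sum. Graphs are finite and loopless unless stated otherwise, and may have parallel edges. For a vertex set $U$, we write $\mathcal E[U]$ for the edges with both ends in $U$. Two parallel edges count as a cycle.

### A. Convex sets and shapes

The support function of a nonempty compact convex set $B$ is $\sigma_B(\theta)=\max_{x\in B}\theta^Tx$. It is additive under $\oplus$, and $B\subseteq B'$ holds if and only if $\sigma_B\le\sigma_{B'}$. Every convex, positively homogeneous function $\mathbb R^n\to\mathbb R$ is a support function [17].

A *shape* is a compact convex set with the origin in its interior. A *frame* is a basis $\theta_1,\dots,\theta_n$ of $\mathbb R^n$. A *box* in that frame is a set obtained by confining each $\theta_l^Tx$ to a compact interval.

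### B. Signal Temporal Logic

Agents $i\in\mathcal V$ have states $x_i(t)\in\mathbb R^n$. A task $e$ concerns an ordered pair $(i,j)$ of distinct agents and has one of the forms
$$G_{I_e}(x_j-x_i\in\mathcal B_e),\qquad F_{I_e}(x_j-x_i\in\mathcal B_e).$$
Here $I_e$ is a compact interval, and the *truth set* $\mathcal B_e$ is nonempty, compact and convex. An always task ($G$) requires the inclusion throughout $I_e$. An eventually task ($F$) requires it at some time in $I_e$. If $I_e$ is a single instant, we regard the task as an always task. A global task $\psi$ is a finite conjunction of tasks.

Tasks on a single agent are covered by adding a reference agent $0$. Subtracting $x_0(t)$ from all states shows that fixing this agent at the origin is no restriction.

**Definition 1.** Let $\mathcal K$ be a nonempty family of shapes. The task $\psi$ has *shapes in* $\mathcal K$ if its truth sets are given as $\mathcal B_e=c_e+\alpha_eK_e$, with $c_e\in\mathbb R^n$, $\alpha_e\ge0$ and $K_e\in\mathcal K$. For $\lambda>0$, the task $\psi^\lambda$ has the truth sets
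$$\mathcal B_e^\lambda=c_e+\lambda\alpha_eK_e .$$

This is the scaling used for similar polytopes in [1]. If $K_e=\{x:Ax\le\mathbf 1\}$, $\alpha_e>0$, and the predicate function is the least entry of $\mathbf 1-A(x_j-x_i-c_e)/\alpha_e$, then satisfying $\psi^\lambda$ means attaining robustness at least $1-\lambda$ for $\psi$.

### C. Task graphs and cycles

A *network* is a set of tasks whose time intervals are ignored. Its graph has one edge per task. The network is *feasible* if some placement $(x_i)$ satisfies all its inclusions. An infeasible network is *irreducible* if removing any one task makes it feasible. We write $\mathcal E(t)$ for the network of always tasks active at time $t$.

A cycle $\omega$ is feasible exactly when
$$0\in\bigoplus_{e\in\omega}\pm\mathcal B_e, \tag{1}$$
where the sign records the direction in which $e$ is traversed. A network is *cycle consistent* if all its cycles satisfy (1).

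We use two known results.

**Proposition 1** (Edmonds [18])**.** Let $p\in[0,1]$, and suppose a graph satisfies $p|\mathcal E[U]|\le|U|-1$ for every nonempty $U$. Then there is a random forest in the graph that contains each edge with probability $p$.

**Proposition 2** (Nash-Williams [19], Whiteley [20])**.** Attach a vector $a_f\in\mathbb R^n$ to each edge $f=(i,j)$ of a graph, with all entries algebraically independent over $\mathbb Q$. The linear forms $a_f^T(x_j-x_i)$ are independent if and only if $|\mathcal E[U]|\le n(|U|-1)$ for every nonempty $U$.

## III. Problem Formulation

Following [1], we call $\psi$ a *conflicting conjunction* if no continuous signal satisfies it. A list of conflict types should allow paths of any length, since the cycle types of [1] do.

**Definition 2.** A *catalogue* is a finite list of graphs. A *listed conflict* is an infeasible network whose graph is a subdivision of a listed graph. The catalogue *detects* $\psi$ if either

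- some $\mathcal E(t)$ contains a listed conflict, or
- for some eventually task $d$, the network $\mathcal E(t)\cup\{d\}$ contains a listed conflict for every $t\in I_d$.

It is *complete up to* $\lambda\ge1$ for $\mathcal K$ if it detects every $\psi$ with shapes in $\mathcal K$ for which $\psi^\lambda$ is conflicting.

The *cycle catalogue* lists only the graph with two parallel edges. It detects types 2, 4 and 5 of [1]. By Helly's theorem, adding the two-vertex graphs with at most $n+1$ edges also covers types 1 and 3. The conjecture of [1] would thus give a catalogue that is complete up to $1$.

**Problem 1.** Describe all conflicting conjunctions. Given $\mathcal K$, find all $\lambda$ for which some catalogue is complete up to $\lambda$.

**Example 1.** Let $\theta_0,\theta_1,\theta_2$ be unit vectors in the plane with sum zero, and let $K=\{x:|\theta_a^Tx|\le1,\ a=0,1,2\}$ be a regular hexagon. The sets $\mathcal B_a=\frac43\theta_a+K$ intersect pairwise, because $\frac43(\theta_a-\theta_b)\in2K$. Take six agents $u_a,w_b$, with $a,b\in\mathbb Z_3$, and the nine tasks
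$$G_{[0,1]}\big(x_{w_b}-x_{u_a}\in\mathcal B_{a+b}\big).$$
There are no eventually tasks and no pair has two tasks, so only type 4 of [1] could occur. The signs alternate along any cycle. The sum in (1) is therefore a sum of sets $\mathcal B_a\oplus(-\mathcal B_b)$, each containing $0$, and type 4 is absent too.

However, the tasks enlarged by $\lambda$ imply
$$\theta_{a+b}^T(x_{w_b}-x_{u_a})\ge\tfrac43-\lambda ,$$
and the nine left-hand sides sum to zero. Thus $\psi^\lambda$ is conflicting for every $\lambda<4/3$. In particular, the conjecture is false.

## IV. Classification of Conflicting Conjunctions

We first remove time from the problem.

**Lemma 1.** The task $\psi$ is satisfiable if and only if

a) $\mathcal E(t)$ is feasible for every $t$, and

b) for every eventually task $d$, the network $\mathcal E(t_d)\cup\{d\}$ is feasible for some $t_d\in I_d$.

*Proof.* Necessity is clear. For sufficiency, note that $\mathcal E(t')\subseteq\mathcal E(t)$ for all $t'$ near $t$, because the intervals are closed. Each $I_d$ has positive length, so the times $t_d$ can be chosen distinct.

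At each $t_d$, choose a placement as in b). At each remaining endpoint of a task interval, choose one as in a). Interpolate linearly between consecutive chosen times, and extend constantly outside them. Each eventually task $d$ holds at $t_d$. Each always task holds at all chosen times in its interval, including both endpoints, and hence throughout by convexity. ∎

Every conflict therefore arises in one of two ways. Either an irreducible network of always tasks is active at some instant, or the interval of a single eventually task is covered by the lifetimes of irreducible networks containing that task. The next result identifies the graphs of these networks.

**Theorem 1.** Let $(\mathcal V,\mathcal E)$ be a graph with at least two edges and no isolated vertices. It is the graph of an irreducible network in $\mathbb R^n$ if and only if there are positive integers $m_e$ such that
$$\sum_{e\in\mathcal E}m_e=n(|\mathcal V|-1)+1,\qquad \sum_{e\in\mathcal E[U]}m_e\le n(|U|-1)\quad\text{for }\emptyset\ne U\subsetneq\mathcal V. \tag{2}$$
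In that case the truth sets can be taken to be polytopes.

*Proof.* Replace each edge $e$ by $m_e\ge1$ copies, and attach generic vectors as in Proposition 2. By that proposition, (2) says exactly that the resulting forms are minimally dependent.

Suppose (2) holds. Then the forms have a dependency with no zero coefficient, and after rescaling the vectors they sum to zero. The system $a_f^T(x_j-x_i)\le-1$ is infeasible. Each proper subsystem is feasible, since its forms are independent. Let $\mathcal B_e$ be defined by the inequalities on the copies of $e$, intersected with a cube. If the cube is large enough to retain a solution of each proper subsystem, the network is irreducible.

Conversely, take an irreducible network. By compactness, it stays infeasible when its truth sets are replaced by small neighbourhoods. Inside these neighbourhoods choose polytopes that contain the truth sets and whose defining normals have algebraically independent entries. Select a minimal infeasible subsystem $Ax\le b$ of their inequalities. By irreducibility, it contains a number $m_e\ge1$ of inequalities from each task.

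Farkas' lemma and minimality give $w>0$ with $w^TA=0$ and $w^Tb<0$. If the rows of $A$ had a second, independent dependency, there would be $w'\neq0$ with $w'^TA=0$ and $w'^Tb=0$. For suitable $s\in\mathbb R$, the vector $w+sw'$ would be nonnegative with a zero entry, contradicting minimality. So the rows are minimally dependent, which gives (2). ∎

For $n=1$, condition (2) describes cycles. For two agents, it allows between $2$ and $n+1$ tasks. In the plane it already admits every wheel, as one sees by doubling a single edge.

## V. Conflicts Explained by Cycles

Let $X$ be the space of continuous odd functions $\mathbb S\to\mathbb R$, with the supremum norm. For $p\in\mathbb R^n$, let $\ell_p\in X$ be the function $\ell_p(\theta)=p^T\theta$.

**Definition 3.** A $\lambda$*-rule* for $\mathcal K$ is a linear map $T:X\to\mathbb R^n$ such that $T\ell_p=p$ for all $p$, and
$$g\le\sigma_K\text{ on }\mathbb S\ \Longrightarrow\ Tg\in\lambda K\qquad\text{for all }g\in X,\ K\in\mathcal K. \tag{3}$$
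The *projection constant* $\Lambda(\mathcal K)\in[1,\infty]$ is the infimum of the $\lambda$ for which a $\lambda$-rule exists.

One may view $g$ as prescribing a coordinate in every direction, possibly inconsistently. A rule turns these prescriptions into a single point, and the same rule must serve all shapes.

**Lemma 2.** A cycle consistent network with shapes in $\mathcal K$ is feasible after enlargement by any finite $\lambda\ge\Lambda(\mathcal K)$.

*Proof.* We may assume that the graph is connected, and we fix a root. Given $\theta\in\mathbb S$, replace each task $e=(i,j)$ by an arc $i\to j$ of length $\sigma_{\mathcal B_e}(\theta)$ and an arc $j\to i$ of length $\sigma_{\mathcal B_e}(-\theta)$. These two lengths have a nonnegative sum. By (1), all other directed cycles have nonnegative length too.

The distance $d_v(\theta)$ from the root to $v$ is thus a minimum over finitely many simple paths, and is continuous in $\theta$. It satisfies
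$$-\sigma_{\mathcal B_e}(-\theta)\le d_j(\theta)-d_i(\theta)\le\sigma_{\mathcal B_e}(\theta). \tag{4}$$
The odd functions $g_v(\theta)=\frac12\big(d_v(\theta)-d_v(-\theta)\big)$ therefore satisfy
$$g_j-g_i-\ell_{c_e}\le\alpha_e\sigma_{K_e}.$$
If $\alpha_e=0$, the left-hand side vanishes because it is odd.

For $\lambda>\Lambda(\mathcal K)$, take a $\lambda$-rule $T$ and put $x_v=Tg_v$. By (3), $x_j-x_i\in\mathcal B_e^\lambda$ for every task. The case $\lambda=\Lambda(\mathcal K)$ follows by compactness, with the root held at the origin. ∎

## VI. Conflicts Hidden from Local Reasoning

The lower bound applies to a class of arguments much larger than catalogues.

**Definition 4.** A *statement* $(U,Q)$ asserts that the placement of the agents in $U$ belongs to an arbitrary set $Q\subseteq(\mathbb R^n)^U$. A *refutation of width* $k$ of a network is a finite sequence of statements, the last with $Q=\emptyset$, having the following property. For each statement $(U,Q)$ there is a set $U'\supseteq U$ of at most $k$ agents such that the statement is implied by the tasks and earlier statements whose agents all lie in $U'$.

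A refutation may intersect, add and project sets any number of times. Forming the Minkowski sum along a path, one edge at a time, takes width $3$. Hence an infeasible subdivision of a graph on $k$ vertices has a refutation of width $\max\{k,3\}$.

We first find one cycle consistent network that is far from feasible. We then replicate it so that no refutation of small width remains.

### A. An extremal network

**Lemma 3.** Let $1\le\lambda<\Lambda(\mathcal K)$. There is a finite network with shapes in $\mathcal K$ and all $\alpha_e>0$ that is infeasible after enlargement by $\lambda$, together with smooth functions $g_v\in X$ such that
$$g_j-g_i<\sigma_{\mathcal B_e}\ \text{ on }\mathbb S\qquad\text{for every task }e=(i,j). \tag{5}$$

*Proof.* We use the linearization argument of Lindenstrauss [10], in its invariant-mean form [11, Ch. 7].

Let $Y$ be the space of smooth functions in $X$ that are $L^2$-orthogonal to all $\ell_p$. Define an infinite network with one agent for each $v\in Y$, and put $g_v=v$. Whenever $u\in Y\setminus\{0\}$, $c\in\mathbb R^n$, $\alpha>0$ and $K\in\mathcal K$ satisfy $u<\ell_c+\alpha\sigma_K$, impose
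$$x_{v+u}-x_v\in c+\alpha K\qquad\text{for all }v\in Y.$$
Condition (5) holds by construction. Suppose, for a contradiction, that every finite subnetwork is feasible after enlargement by $\lambda$.

Any two agents share a task, so fixing $x_0=0$ confines each $x_v$ to a compact set. By Tychonoff's theorem, the whole enlarged network has a solution $x$.

The abelian group $Y$ has an invariant mean $\mathsf M$, that is, a positive translation-invariant linear functional on bounded functions with $\mathsf M1=1$. Applying it coordinatewise, define
$$\tau(u)=\mathsf M_v\,[x_{v+u}-x_v].$$
Invariance makes $\tau$ additive. Positivity gives
$$\tau(u)\in c+\lambda\alpha K\qquad\text{whenever }u<\ell_c+\alpha\sigma_K. \tag{6}$$
For $u=0$ this also holds, since then $-c\in\alpha K\subseteq\lambda\alpha K$. Taking $c=0$ and one fixed $K$ in (6) shows that $\|\tau(u)\|\le C\|u\|_\infty$. Thus $\tau$ is bounded and linear.

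Set $T(u+\ell_p)=\tau(u)+p$. This is a bounded linear map on the smooth odd functions, so it extends to $X$. By (6) with $\alpha=1$ and $c=-p$, we have $Tg\in\lambda K$ for every smooth odd $g<\sigma_K$. Such functions are dense in $\{g\in X:g\le\sigma_K\}$, because $\sigma_K>0$ on $\mathbb S$. Hence $T$ is a $\lambda$-rule, contradicting $\lambda<\Lambda(\mathcal K)$. ∎

The next lemma gives each agent a bounded region within which any single task can be met, wherever the other agent lies in its own region.

**Lemma 4.** For the network of Lemma 3, there are $\beta,\delta\in(0,1)$ and nonempty compact convex sets $D_v$ such that every task $e=(i,j)$ satisfies
$$D_j\subseteq D_i\oplus\mathcal B_e^\beta,\qquad D_i\subseteq D_j\oplus(-\mathcal B_e^\beta), \tag{7}$$
$$(1-\delta)\mathcal B_e^\beta\oplus\delta\big(D_j\oplus(-D_i)\big)\subseteq\mathcal B_e. \tag{8}$$

*Proof.* Since (5) is strict and the network is finite, some $\beta\in(0,1)$ satisfies $g_j-g_i\le\sigma_{\mathcal B_e^\beta}$ for all tasks.

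Extend each $g_v$ homogeneously with degree one. At $\theta\in\mathbb S$, its Hessian is bounded and annihilates $\theta$. The Hessian of $\|\theta\|$ there is the orthogonal projection onto $\theta^\perp$. For a large $R$, common to all agents, $R\|\theta\|+g_v(\theta)$ is therefore convex. Let $D_v$ be the set with this support function. Then
$$\sigma_{D_j}(\theta)-\sigma_{D_i}(\theta)\le\sigma_{\mathcal B_e^\beta}(\theta),\qquad \sigma_{D_i}(\theta)-\sigma_{D_j}(\theta)=(g_j-g_i)(-\theta)\le\sigma_{\mathcal B_e^\beta}(-\theta),$$
where the equality uses oddness. This proves (7).

Finally, $\mathcal B_e^\beta$ is a compact subset of the interior of $\mathcal B_e$, so (8) holds for small $\delta$. ∎

### B. Replicating the network

A $q$*-fold lift* of a network replaces each agent by $q$ copies. It replaces each task $(i,j)$ by $q$ tasks with the same truth set, forming a perfect matching from the copies of $i$ to the copies of $j$.

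If a lift is feasible after enlargement by $\lambda$, then so is the original network. Indeed, place each agent at the average of its copies. Each relative state is then an average of $q$ points of the convex set $\mathcal B_e^\lambda$.

**Lemma 5.** For every network and every $\gamma\in(0,1)$, there are $c_0>0$ and lifts with arbitrarily large numbers $N$ of agents such that
$$(1-\gamma)|\mathcal E[U]|\le|U|-1\qquad\text{whenever }1\le|U|\le c_0N. \tag{9}$$
These lifts have no parallel edges.

*Proof.* See Appendix A. ∎

**Lemma 6.** Take the network of Lemma 3 and the number $\delta$ of Lemma 4. A lift that satisfies (9) with $\gamma=\delta/2$ has no refutation of width at most $k=\delta c_0N/4$.

*Proof.* Give each copy of an agent $v$ the region $D_v$, so that (7) and (8) hold in the lift. Call a placement of a set $W$ of agents *good* if each agent lies in its region and all tasks in $\mathcal E[W]$ hold. Put $s=c_0N$.

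*Step 1: closures.* We use a closure operation of the kind introduced by Hrushovski [21]. The function
$$\Delta(W)=|W|-(1-\delta)|\mathcal E[W]|$$
is submodular. By (9) and $1-\delta\le(1-\delta/2)^2$, we have $\Delta(W)\ge\delta|W|/2$ whenever $|W|\le s$.

For $|U|\le k$, choose $\overline U$ to minimize $\Delta$ among the supersets of $U$ of size at most $s$, and to have least size among the minimizers. Then $\overline\emptyset=\emptyset$. Since $\Delta(\overline U)\le\Delta(U)\le k$, we also have $|\overline U|\le s/2$.

Let $U\subseteq U'$ with $|U'|\le k$, and write $W=\overline U$ and $W'=\overline{U'}$. The set $W\cup W'$ contains $U'$ and has size at most $s$, so
$$\Delta(W\cap W')\le\Delta(W)+\Delta(W')-\Delta(W\cup W')\le\Delta(W).$$
As $W\cap W'\supseteq U$, the choice of $W$ forces $W\subseteq W'$.

*Step 2: every good placement of $W$ extends to a good placement of $W'$.* In the graph induced on $W'$, delete $\mathcal E[W]$ and, if $W\neq\emptyset$, merge $W$ into one vertex. For every nonempty $Z\subseteq W'\setminus W$,
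$$(1-\delta)|\mathcal E[Z]|\le|Z|-1,\qquad (1-\delta)\big(|\mathcal E[W\cup Z]|-|\mathcal E[W]|\big)\le|Z|.$$
The first inequality follows from (9). The second says $\Delta(W\cup Z)\ge\Delta(W)$. By Proposition 1, the merged graph has a random forest containing each edge with probability $1-\delta$.

Fix an outcome of this forest. Root the tree containing the merged vertex at that vertex. Root every other tree arbitrarily, and place its root anywhere in its region. Moving away from the roots, use (7) to place each agent in its region so that $x_j-x_i\in\mathcal B_e^\beta$ on every forest edge. The agents of $W$ keep their given positions.

Now average these placements over the random forest. Each agent stays in its region by convexity, and the placement of $W$ is unchanged. For each task in $\mathcal E[W']\setminus\mathcal E[W]$, the averaged relative state lies in the left-hand side of (8), and hence in $\mathcal B_e$. The averaged placement is therefore good.

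*Step 3: no refutation exists.* For $|U|\le k$, let $P_U$ consist of the restrictions to $U$ of good placements of $\overline U$. By Steps 1 and 2, $P_U$ is exactly the projection of $P_{U'}$ whenever $U\subseteq U'$. Since $P_\emptyset$ contains the empty placement, every $P_U$ is nonempty.

We show by induction that $P_U\subseteq Q$ for each statement $(U,Q)$ derived with width at most $k$. Let $U'$ be as in Definition 4, and extend a given element of $P_U$ to an element of $P_{U'}$. The extension satisfies all tasks inside $U'$. By the induction hypothesis, it also satisfies all earlier statements inside $U'$. So it satisfies $(U,Q)$. In particular, $Q$ is never empty. ∎

### C. The threshold

We can now state the main result.

**Theorem 2.** Let $\mathcal K$ be a nonempty family of shapes in $\mathbb R^n$, and let $1\le\lambda<\infty$.

i) If $\lambda\ge\Lambda(\mathcal K)$, the cycle catalogue is complete up to $\lambda$ for $\mathcal K$.

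ii) If $\lambda<\Lambda(\mathcal K)$, there are constants $c,C>0$ such that, for infinitely many $N$, some conjunction $\psi$ of $G_{[0,1]}$ tasks on $N$ agents, with shapes in $\mathcal K$, has these properties:

- each pair of agents has at most one task, and each agent has at most $C$;
- $\psi^\lambda$ is conflicting;
- the network of $\psi$ has no refutation of width at most $cN$.

Consequently, a catalogue complete up to $\lambda$ for $\mathcal K$ exists if and only if $\lambda\ge\Lambda(\mathcal K)$.

*Proof.* For i), suppose the cycle catalogue does not detect $\psi$. Then every $\mathcal E(t)$ is cycle consistent, and for each eventually task $d$ so is $\mathcal E(t_d)\cup\{d\}$ for some $t_d\in I_d$. By Lemma 2, all these networks are feasible after enlargement by $\lambda$. By Lemma 1, $\psi^\lambda$ is satisfiable.

For ii), apply Lemma 5 with $\gamma=\delta/2$ to the network of Lemma 3, and give every task the operator $G_{[0,1]}$. Lifting preserves the maximum degree and the infeasibility of the enlarged network. Lemma 6 gives the bound on width.

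For the last assertion, the listed conflicts of a fixed catalogue have refutations of bounded width. For large $N$, the conjunctions in ii) contain none of them. ∎

In ii), any $cN$ agents can satisfy all tasks among themselves. The width needed to expose conflicts among simultaneous tasks thus jumps from $3$ to order $N$ as $\lambda$ falls below $\Lambda(\mathcal K)$. This is not a claim of computational hardness. For polytopes, each feasibility question in Lemma 1 is a linear program, whose infeasibility certificate may involve all agents.

## VII. Values of the Threshold and Computational Aspects

### A. Finitely many polytopes

**Proposition 3.** Let $\mathcal K$ be a finite family of polytopic shapes. Let $\pm\theta_1,\dots,\pm\theta_m$ be the unit facet normals of $\bigoplus_{K\in\mathcal K}\big(K\oplus(-K)\big)$. Then $\Lambda(\mathcal K)$ is the least $\lambda$ for which there are $y_1,\dots,y_m\in\mathbb R^n$ with
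$$\sum_{l}y_l\theta_l^T=I_n,\qquad \sum_l\sigma_K\big((a^Ty_l)\theta_l\big)\le\lambda\,\sigma_K(a) \tag{10}$$
for every $K\in\mathcal K$ and every outer facet normal $a$ of $K$.

*Proof.* See Appendix B. ∎

The constraints (10) are convex and piecewise linear, so this is a linear program. It depends only on the shapes and can be solved offline.

Given a connected network, the agents then run the Bellman–Ford algorithm in the $m$ directions $\theta_l$. This takes at most $N$ rounds of messages with $m$ scalars along the task edges. A negative cycle violates (1). If there is none, each agent sets
$$x_v=\sum_ld_v(\theta_l)\,y_l .$$
By (4) and (10), this placement satisfies the network enlarged by $\Lambda(\mathcal K)$. The procedure is decentralized whenever the task edges are communication links, and it allows cycles.

### B. The role of boxes

For a frame, let $\operatorname{box}(K)$ be the smallest box containing $K$. Let $\kappa(\mathcal K)$ be the infimum of the $\kappa$ for which a single frame gives $\operatorname{box}(K)\subseteq\kappa K$ for all $K\in\mathcal K$.

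**Proposition 4.**

a) For every family, $\Lambda(\mathcal K)\le\kappa(\mathcal K)$.

b) For a family of polytopes, $\Lambda(\mathcal K)=1$ if and only if all its members are boxes in a common frame.

c) For a family of origin-symmetric shapes, $\kappa(\mathcal K)\le\big(6n^2\Lambda(\mathcal K)\big)^n$.

*Proof.* See Appendix C. ∎

Up to a change of coordinates, the hyper-rectangles used in [2] are thus the only polytopes for which an exact catalogue exists.

### C. Examples

For one origin-symmetric shape $K$, the map $p\mapsto\ell_p/\sigma_K$ embeds the normed space with unit ball $K$ isometrically in $C(\mathbb S)$. Rules correspond to projections onto its image, after taking odd parts. Hence $\Lambda(\{K\})$ is the classical projection constant, and known values apply.

| Family of shapes | Threshold $\Lambda$ |
|---|---|
| Boxes in a common frame | $1$ |
| Disc in $\mathbb R^2$ | $4/\pi$ [9], [22] |
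| Ball in $\mathbb R^3$ | $3/2$ [9], [22] |
| Regular hexagon | $4/3$ |
| One origin-symmetric shape | at most $\sqrt n$ [23], and at most $4/3$ if $n=2$ [24] |
| Two origin-symmetric shapes | at most $n$ |
| Three rectangles in $\mathbb R^2$ | can be arbitrarily large |

For the hexagon, Example 1 and Lemma 2 give the lower bound, and $y_a=\frac23\theta_a$ in (10) gives the upper bound.

For two symmetric shapes, John's theorem [17] gives ellipsoids with $E_l\subseteq K_l\subseteq\sqrt nE_l$. In a frame that diagonalizes both, $\operatorname{box}(K_l)\subseteq nE_l\subseteq nK_l$, so Proposition 4a) applies.

For the last row, thicken the sides of an equilateral triangle of inradius $1$ into rectangles of width $2\varepsilon$. They intersect pairwise, but have no common point until enlarged by at least $1/\varepsilon$. Lemma 2 gives $\Lambda\ge1/\varepsilon$.

**Remark 1.** Suppose $\dot x_i\in\mathbb U_i$ for shapes $\mathbb U_i$, and fix the satisfaction times of the eventually tasks. Form a network with one vertex per agent and relevant time, keeping a single vertex for the reference agent. Join consecutive times $t<t'$ of agent $i$ by the truth set $(t'-t)\mathbb U_i$. Linear interpolation shows that this network is feasible exactly when an admissible trajectory exists. Lemma 2 applies once the $\mathbb U_i$ are added to $\mathcal K$. The input sets are then enlarged too, and cycles may run through time.

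## VIII. Conclusions

The five conflict types of [1] are not exhaustive, and no finite catalogue is exact for polytopes other than boxes in a common frame. Nevertheless, the cycle condition identified in [1], applied at each instant, is optimal among all catalogues for every family of shapes. It is complete up to the factor $\Lambda(\mathcal K)$, and improving that factor requires arguments involving a constant fraction of the agents. We have not treated nested temporal operators, or eventually tasks with free satisfaction times under input bounds.

## Appendix

### A. Proof of Lemma 5

This is a standard random-lift argument. We first remove short cycles. Fix an integer $L\ge\max\{2,\gamma^{-2}\}$. The free group generated by the tasks is residually finite. It therefore has a homomorphism $e\mapsto\bar e$ to a finite group $\Gamma$ that sends no nonempty reduced word of length at most $L$ to the identity. For each task $e=(i,j)$ and each $a\in\Gamma$, join $(i,a)$ to $(j,a\bar e)$. A cycle in this lift spells a nonempty reduced word mapped to the identity, so its length exceeds $L$.

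Suppose this lift has $N_1$ agents and $M_1$ tasks. Take a $q$-fold lift of it with independent, uniformly random matchings. It has $N=N_1q$ agents, and its cycles still have length greater than $L$.

Let $1\le s\le c_1q$, where $c_1\le1/(6M_1)$, and put $r=\lceil(1+\gamma)s\rceil$. Then $r\le2s\le q/2$. There are at most $(3N_1q/s)^s$ sets of $s$ agents, and each contains at most $M_1s^2$ potential edges. Any $r$ given potential edges are all present with probability at most $(2/q)^r$. The probability that some set of $s$ agents spans at least $r$ edges is thus at most
$$\Big(\frac{3N_1q}{s}\Big)^s\Big(\frac{6M_1s}{q}\Big)^{(1+\gamma)s}\le\big(C_1c_1^\gamma\big)^s,$$
where $C_1=3N_1(6M_1)^{1+\gamma}$.

Choose $c_1$ with $C_1c_1^\gamma\le1/3$. The sum over $s$ is then at most $1/2$. Hence some lift has $|\mathcal E[U]|<(1+\gamma)|U|$ whenever $1\le|U|\le c_1q$.

If $|U|>L$, this gives $(1-\gamma)|\mathcal E[U]|\le(1-\gamma^2)|U|\le|U|-1$. If $|U|\le L$, then $U$ induces a forest. So (9) holds with $c_0=c_1/N_1$. ∎

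### B. Proof of Proposition 3

Given a solution of (10), put $Tg=\sum_lg(\theta_l)y_l$. Then $T\ell_p=p$. If $g$ is odd and $g\le\sigma_K$, then
$$a^TTg\le\sum_l\sigma_K\big((a^Ty_l)\theta_l\big)\le\lambda\sigma_K(a)$$
for each outer facet normal $a$ of $K$. So $T$ is a $\lambda$-rule.

Conversely, let $T$ be a $\lambda$-rule. Triangulate the normal fan of $\bigoplus_K(K\oplus(-K))$ without adding rays. For each $K\in\mathcal K$, both $\sigma_K$ and $\sigma_{-K}$ are linear on every cone. For $z\in\mathbb R^m$, take the function that is linear on each cone and equals $\pm z_l$ at $\pm\theta_l$, and let $Jz\in X$ be its odd part. By linearity, $TJz=\sum_lz_ly_l$ for some vectors $y_l$.

Taking $z_l=\theta_l^Tp$ gives $Jz=\ell_p$, and hence the identity in (10).

Now suppose $-\sigma_K(-\theta_l)\le z_l\le\sigma_K(\theta_l)$ for all $l$. The interpolating function lies between $-\sigma_{-K}$ and $\sigma_K$, and so does its odd part. Thus $\sum_lz_ly_l\in\lambda K$. Maximizing $a^T\sum_lz_ly_l$ over these $z$ gives the inequality in (10). The minimum of $\lambda$ is attained because (10) is a feasible linear program that is bounded below. ∎

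### C. Proof of Proposition 4

a) Given a frame of unit vectors $\theta_l$ with dual basis $y_l$, put $Tg=\sum_lg(\theta_l)y_l$. Then $T\ell_p=p$, and $Tg\in\operatorname{box}(K)$ for every odd $g\le\sigma_K$.

b) Boxes in a common frame have $\Lambda=1$ by a). Conversely, let $\Lambda(\mathcal K)=1$. Apply Lemma 2 to two agents, with tasks in either direction. It shows that finitely many pairwise intersecting sets $c\pm\alpha K$, with $K\in\mathcal K$, have a common point.

Suppose some pairwise nonparallel facet normals of members of $\mathcal K$ are linearly dependent. After discarding some and rescaling the rest by nonzero reals, we have $a_1+\dots+a_r=0$. The half-spaces $\{x:a_l^Tx\le-1\}$ have no common point, but their interiors intersect pairwise. Choose one point in each such intersection.

Each half-space contains a set $c\pm\alpha K$ that includes all chosen points in its interior. To obtain it, align the corresponding facet with the boundary hyperplane, and dilate about a relative interior point of that facet. These sets intersect pairwise and have no common point, a contradiction.

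The distinct facet directions are therefore linearly independent. Since the shapes are bounded, these directions form a frame in which every shape is a box.

c) We may assume that $\Lambda(\mathcal K)$ is finite. Let $T$ be a $\lambda$-rule, and extend it to $C(\mathbb S)$ by first taking odd parts. It is bounded by (3). The Riesz theorem gives
$$Tg=\int g(\theta)\,y(\theta)\,d\nu(\theta)$$
for a finite measure $\nu$ and unit vectors $y(\theta)$. Put $R(\theta)=y(\theta)\theta^T$, so that $\int R\,d\nu=I_n$.

For a matrix $M$, let $\|M\|_*$ be the supremum, over $K\in\mathcal K$, of its operator norm with respect to the unit ball $K$. Let $\mathcal A$ be the space of matrices on which this norm is finite. If $w$ is continuous, $|w|\le1$ and $p\in K$, then the odd part of $w\ell_p$ is at most $\sigma_K$. By (3),
$$\Big\|\int wR\,d\nu\Big\|_*\le\lambda. \tag{11}$$
Applying functionals that vanish on $\mathcal A$ to these integrals shows that $R(\theta)\in\mathcal A$ almost everywhere.

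By Auerbach's lemma, there are at most $n^2$ functionals $\xi_b$ of norm one on $\mathcal A$ with $\|M\|_*\le\sum_b|\xi_b(M)|$. Maximizing over $w$ in (11) gives $\int|\xi_b(R)|\,d\nu\le\lambda$. Therefore
$$\int\|R\|_*\,d\nu\le n^2\lambda.$$

The integral form of the Cauchy–Binet formula gives
$$n!=\int\det\Big(\sum_{l=1}^nR(\theta_l)\Big)\,d\nu(\theta_1)\cdots d\nu(\theta_n).$$
The determinant is homogeneous of degree one in each rank-one summand. Hence there are $\theta_1,\dots,\theta_n$ for which $R_l=R(\theta_l)/\|R(\theta_l)\|_*$ and $M=\sum_lR_l$ satisfy
$$\|M\|_*\le n,\qquad \det M\ge\frac{n!}{(n^2\lambda)^n}.$$
In particular, the $\theta_l$ form a frame. The eigenvalues of $M$ have modulus at most $n$, so the Cayley–Hamilton theorem yields $\|M^{-1}\|_*\le2^nn^{n-1}/\det M$.

Let $K\in\mathcal K$ and $x\in\operatorname{box}(K)$. For each $l$, some $p\in K$ has $\theta_l^Tp=\theta_l^Tx$, and thus $R_lx=R_lp\in K$. It follows that $Mx\in nK$, and so
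$$x\in\frac{(2n)^n(n^2\lambda)^n}{n!}\,K\subseteq(6n^2\lambda)^nK.$$
Letting $\lambda$ decrease to $\Lambda(\mathcal K)$ completes the proof. ∎
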